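\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,dsfont,enumitem,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand\vec[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\1}{\mathds{1}}
\newcommand{\x}{\vec x}
\newcommand{\z}{\vec z}
\newcommand{\w}{\vec w}
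\newcommand{\uu}{\vec u}
\newcommand{\vv}{\vec v}
\newcommand{\wstar}{\vec w^{\ast}}
\newcommand{\tth}{^{(t)}}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}

\title{Adversarially Robust Learning of Halfspaces with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a halfspace that withstands test-time perturbations when the training labels have Massart noise of rate at most $\eta<1/2$. For every distribution and every family of perturbation sets, accessed only through an attack oracle, we find a halfspace with robust error $\eta+\eps$. The running time is polynomial in the dimension $d$, $1/\eps$, $1/(1-2\eta)$ and $\log(1/\gamma)$, where $\gamma$ is the margin that the target retains on perturbed examples. This answers a question of Montasser, Goel, Diakonikolas and Srebro (ICML 2020), whose algorithms need either noiseless labels, or uniform noise together with $\ell_p$ perturbations.

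Our sample complexity is
$\widetilde O\big(\min\{\gamma^{-2},\,d\log(2/\gamma)\}\cdot(\eps^{-2}+\eps^{-1}(1-2\eta)^{-2})\big)$.
The last term is absent both for efficient non-robust learning and, for norm balls, for inefficient robust learning. Assuming the hardness of Learning with Errors, we prove that every polynomial-time robust learner must pay it, up to an arbitrarily small power of $d$. This holds even for improper learners with free unlabeled data.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier can be accurate on random examples and still fail once an attacker modifies each example slightly \cite{SZS14}. Adversarially robust PAC learning models this by attaching to each point $\x$ a set $\U(\x)\ni\x$ of allowed modifications. A hypothesis $h$ is judged by its \emph{robust risk}
\[
R_\U(h)=\pr_{(\x,y)}\big[\,h(\z)\neq y\text{ for some }\z\in\U(\x)\,\big].
\]
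Small robust risk can require more data than small classification error \cite{SST18}, and it can be intractable for problems that are otherwise easy \cite{BLPR19,DNV19,ADV19}.

\paragraph{Realizable and Agnostic Robust Learning}
For halfspaces $h_{\w}(\x)=\sign(\w\cdot\x)$, the noiseless problem is well understood. Montasser, Goel, Diakonikolas and Srebro \cite{MGDS20} find a halfspace with zero empirical robust risk in polynomial time, given a separation oracle for the convex hull of $\U(\x)$. They also show that an approximate separation oracle is needed just to evaluate the robust loss. With arbitrary label noise, proper robust learning is intractable already for $\ell_p$ balls \cite{DKM20}. Under distributional assumptions such as log-concavity, adversarial training gives approximate guarantees \cite{ZFG21}.

\paragraph{Robust Learning with Massart Noise}
The standard model between these extremes is Massart noise \cite{MN06}. Each label is flipped with a probability that is bounded, but that otherwise depends on the example in an arbitrary way.

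\begin{definition}[Robust Learning with Massart Noise]\label{def:model}
Fix $\eta\in[0,1/2)$ and put $\Delta=1-2\eta$. The learner receives i.i.d.\ examples $(\x,y)\in\R^d\times\{\pm1\}$, where $\x$ has an arbitrary distribution. There is an unknown unit vector $\wstar$ such that, almost surely, $h_{\wstar}$ is constant on $\U(\x)$ and $\pr[y\neq h_{\wstar}(\x)\mid\x]\le\eta$. Given $\eta$ and $\eps$, the learner must output $h$ with $R_\U(h)\le\eta+\eps$.
\end{definition}

\begin{remark}[The Benchmark $\eta$]
If every label is flipped with probability exactly $\eta$, which is called random classification noise (RCN), then $\eta$ is the optimal robust risk. Under Massart noise the optimum may be smaller. However, already for $\U(\x)=\{\x\}$, statistical query and cryptographic lower bounds rule out reaching it efficiently \cite{NT22,DKMR22}.
\end{remark}

Without perturbations, error $\eta+\eps$ is achievable in polynomial time \cite{DGT19,CKMY20}, and $\widetilde O(1/(\gamma^2\eps^2))$ examples suffice under a margin $\gamma$ \cite{DZ24,CKST24}. With perturbations, the only distribution-free polynomial-time result we know for this goal is again from \cite{MGDS20}. It covers RCN and $\ell_p$ balls of radius $r$, takes time polynomial in $1/r$, and gives up a constant fraction of the radius. It minimizes one fixed convex surrogate, an approach that cannot reach $\eta+\eps$ under Massart noise \cite{DGT19}. The Massart case was left open in \cite{MGDS20}, and for general $\U$ we know of no algorithm even under RCN.
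\begin{center}
\emph{Can robust halfspaces be learned in polynomial time under Massart noise,\\ and for which perturbation sets?}
\end{center}

\paragraph{Attack Oracles}
As in \cite{MHS21}, our learners do not need to know $\U$. They only need to run an attack. Following \cite{ADV19}, we let the attack search a larger set $\V(\x)\supseteq\U(\x)$. The reader may take $\V=\U$ on a first reading.

\begin{definition}[Attack Oracle and Residual Margin]\label{def:oracle}
On input $(\w,\x)$, an attack oracle returns either $\bot$ or a point $\z\in\V(\x)$ with $h_{\w}(\z)\ne h_{\w}(\x)$. It may return $\bot$ only if $h_{\w}$ is constant on $\U(\x)$. The target has residual margin $\gamma\in(0,1]$ if, for every example $\x$ and every $\z\in\V(\x)$,
\[
\|\z\|_2\le1\qquad\text{and}\qquad h_{\wstar}(\x)\,\wstar\cdot\z\ge\gamma .
\]
\end{definition}

The sets need not be convex, and they may vary arbitrarily with $\x$. We also consider an online version of the problem.

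\begin{definition}[Online Robust Learning]\label{def:online}
In round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item The learner announces $\w\tth$.
\item The adversary reveals a point $\x\tth$ and a valid oracle answer for $(\w\tth,\x\tth)$.
\item A label $y\tth$ is revealed. Given all that precedes it, it differs from $h_{\wstar}(\x\tth)$ with probability at most $\eta$.
\end{enumerate}
Let $M(T)$ be the expected number of rounds in which $h_{\w\tth}(\z)\ne y\tth$ for some $\z\in\U(\x\tth)$.
\end{definition}

\subsection{Our Results}

We show that an attack oracle always suffices. Our first algorithm has a sample complexity that does not depend on the dimension. Throughout, $\eps,\delta\in(0,1/2)$, and $\gamma$ is given to the learner.

\begin{theorem}[Large Residual Margin]\label{thm:margin}
Suppose the target has residual margin $\gamma$, and let $K=1/\gamma^2$. There is an online learner that takes $O(d)$ time per round and has $M(T)\le\eta T+O(\sqrt{KT}+K/\Delta^2)$. In the setting of Definition~\ref{def:model}, given an attack oracle and
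\begin{equation}\label{eq:samples}
m=O\left(K\Big(\frac1{\eps^2}+\frac1{\eps\Delta^2}\Big)\log\frac1{\eps\delta}\right)
\end{equation}
examples, one can find in time $\poly(d,m)$ a vector $\w$ with $R_\U(h_{\w})\le\eta+\eps$, with probability at least $1-\delta$.
\end{theorem}

The attacker may use up almost all of the target's margin, so $\gamma$ can be tiny even when the clean data are well separated. Our second algorithm allows $\gamma$ to be exponentially small.

\begin{theorem}[Arbitrary Residual Margin]\label{thm:general}
The conclusions of Theorem~\ref{thm:margin} also hold with $K=d\ln(2/\gamma)$, for an online learner that takes time $\poly(d,T,1/\Delta,\log(2/\gamma))$ per round.
\end{theorem}

The following consequences are proved in Appendix~\ref{app:omitted}. The first says that being able to \emph{evaluate} the robust loss is enough to learn under Massart noise.

\begin{corollary}\label{cor:apps}
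Robust risk $\eta+\eps$ can be reached under Massart noise in each case below, in time polynomial in $d$, $1/\eps$, $1/\Delta$, $\log(1/\delta)$ and the indicated parameter.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The target has residual margin $\gamma$ on $\U$, and one can efficiently decide, given $(\w,w_0,\x)$, whether $\w\cdot\z+w_0>0$ for all $\z\in\U(\x)$. The parameter is $\log(2/\gamma)$.
\item An attack oracle with $\V=\U$ is given, each $\U(\x)$ is a convex hull of points of $2^{-b}\Z^d$ in the unit ball, and $\wstar\cdot\z\neq0$ on $\U(\x)$. The parameter is $b$. This covers $\ell_1$ and $\ell_\infty$ balls with $b$-bit centers and radius, with no loss in the radius.
\item The examples lie in the unit $\ell_p$ ball, the target is robust at $\ell_p$ radius $r\le1$, and $\U(\x)$ is the $\ell_p$ ball of radius $(1-\zeta)r$ around $\x$. The parameter is $\log(1/(\zeta r))$.
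\item The target and the hypothesis are degree-$2$ polynomial threshold functions, and $\U(\x)$ is the $\ell_\infty$ ball of radius $r$ around $\x$. In the space of normalized monomials, the target has residual margin $\gamma$ on $\ell_\infty$ balls of radius $C r\sqrt{\log d}$, for a universal constant $C$. The parameter is $\log(2/\gamma)$.
\end{enumerate}
\end{corollary}

Our starting point is the online Massart learner of Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ24}. They divide the Leaky-ReLU loss of each example by its margin under the current hypothesis, truncated below at a threshold $\tau$. The target has nonpositive expected loss at every point, so this reweighting is harmless, and the analysis survives examples that are chosen as a function of the current hypothesis. Adversarial examples are chosen in just this way, and without noise one can simply feed them to an online learner \cite{MHS21}.

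Noise creates two difficulties. First, an attack on the observed label depends on whether that label was flipped, so the perturbed example need not satisfy the Massart condition. We therefore attack the \emph{predicted} label, as virtual adversarial training \cite{MMKI19} and TRADES \cite{ZYJ19} do in practice. Second, a successful attack costs robust loss $1$, whereas the two points $\x$ and $\z$ have average classification error $1/2$, which exceeds $\eta$ by only $\Delta/2$. We therefore move the example onto the current decision boundary and lower the truncation threshold by a factor of order $\Delta$. The progress made in such a round pays for its larger variance. For Theorem~\ref{thm:general} we run exponential weights on these losses, and let $\tau$ follow the spread of the current weights in the direction of the example.

When $\eps\le\Delta^2$, the bound of Theorem~\ref{thm:margin} matches the best non-robust bound \cite{DZ24,CKST24} up to logarithmic factors. When $\eps>\Delta^2$, the term $1/(\eps\Delta^2)$ dominates. Our last result shows that it cannot be removed.

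\begin{theorem}[Computational Cost of Robustness]\label{thm:lower}
Assume that Learning with Errors (LWE) is hard (Assumption~\ref{ass:lwe}). Let $\eps,\Delta$ be efficiently computable functions of $d$ with $1/\poly(d)\le\eps\le\Delta/160$. Consider $\poly(d)$-time learners that output an arbitrary circuit $h$ with $R_\U(h)\le\eta+\eps$, with probability at least $2/3$. The following hold even under RCN, with $\U$ known and unlabeled examples free.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every constant $\xi>0$ there is a family of problems, with $\ell_1$ balls and $\gamma\ge d^{-1/2-\xi}$, on which no such learner uses at most $d^{1-\xi}/(\eps\Delta^2)$ labeled examples, provided $\eps\le d^{-\xi}$.
\item There is a constant $A$ such that for every $p\in[1,\infty]$ there is a family of problems, with $\ell_p$ balls and $\gamma\ge d^{-A}$, on which no such learner uses at most $d^{-A}/(\eps\Delta^2)$ labeled examples, provided $\eps\le d^{-A}$.
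\end{enumerate}
\end{theorem}

In the range of part (a), both of our upper bounds are therefore tight up to $d^{O(\xi)}$ whenever $\eps\ge\Delta^2$.

\begin{remark}[Information-Theoretic vs Efficient Robust Learning]
For norm balls, minimizing the empirical robust risk needs only $O(d/\eps^2)$ examples \cite{CBM18}. Efficient non-robust learning needs only $\widetilde O(1/(\gamma^2\eps^2))$. Now let $\eps=\Delta/160$ be a sufficiently small inverse polynomial in $d$. Theorem~\ref{thm:lower} shows that asking for efficiency and robustness together raises the exponent of $1/\eps$ from $2$ to $3$. Unlabeled data closes the statistical gap of \cite{SST18}, as shown in \cite{CRS19}, but it does not close this one.
\end{remark}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $(a)_+=\max(a,0)$ and $\sign(0)=1$. The Euclidean ball with center $\uu$ and radius $r$ is $B(\uu,r)$. Running times count arithmetic operations and oracle calls. The $\sigma$-algebra $\F\tth$ contains everything up to and including the announcement of $\w\tth$.

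When discussing a single round we drop the superscript, and put $\hat y=h_{\w}(\x)$ and $y^*=h_{\wstar}(\x)$. We write $\E_y$ for the expectation over the label given all that precedes it, and $\mu=\E_y[y]$. The Massart condition says that $y^*\mu\ge\Delta$.

\section{Robust Learning with a Large Residual Margin}\label{sec:margin}

Call a round \emph{attacked} if the oracle returns a point, and \emph{quiet} otherwise. Define the loss $L$ of the round to be $1$ if it is attacked and $\1\{\hat y\ne y\}$ if it is quiet. By Definition~\ref{def:oracle}, $L$ is at least the robust loss. Moreover,
\begin{equation}\label{eq:excess}
2(\E_y[L]-\eta)=\Delta-\hat y\mu\ \text{ in quiet rounds},\qquad 2(\E_y[L]-\eta)\le2\ \text{ in all rounds}.
\end{equation}
Both of our algorithms update on a \emph{probe point} $\vv$. In a quiet round, $\vv=\x$. In an attacked round with answer $\z$,
\[
\vv=\frac{|\w\cdot\z|\,\x+|\w\cdot\x|\,\z}{|\w\cdot\x|+|\w\cdot\z|}.
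\]

\begin{fact}\label{fact:probe}
The probe point is determined before the label is drawn, and satisfies $\|\vv\|_2\le1$ and $y^*\wstar\cdot\vv\ge\gamma$. In an attacked round, $\w\cdot\vv=0$.
\end{fact}
\begin{proof}
In an attacked round, one of $\w\cdot\x$ and $\w\cdot\z$ is negative and the other is nonnegative. So the denominator is positive and $\w\cdot\vv=0$. The two inequalities hold on $\V(\x)$, and hence on its convex hull.
\end{proof}

Algorithm~\ref{alg:one} takes subgradient steps on the reweighted Leaky-ReLU loss of \cite{DKTZ24} at the probe point,
\[
\uu\ \mapsto\ \frac{\Delta|\uu\cdot\vv|-y\,\uu\cdot\vv}{\max(|\w\cdot\vv|,\tau)} ,
\]
with $\tau=\gamma$ in quiet rounds and $\tau=\Delta\gamma/4$ in attacked rounds.

\begin{algorithm}[h]
\centering
\fbox{\parbox{5.4in}{
\begin{enumerate}[itemsep=0pt]
\item Set $\w^{(1)}=\vec 0$.
\item For $t=1,\dots,T$, with $\w=\w\tth$:
\begin{enumerate}[itemsep=0pt]
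\item Receive $\x$ and the oracle answer, form the probe point $\vv$, and receive $y$.
\item If the round is quiet, set $\vec g=(\Delta\hat y-y)\,\x/\max(|\w\cdot\x|,\gamma)$.
\item If the round is attacked, set $\vec g=-4y\,\vv/(\Delta\gamma)$.
\item Set $\w^{(t+1)}=\w-\alpha\gamma^2\vec g$.
\end{enumerate}
\end{enumerate}}}
\caption{Robust Massart Learning by Gradient Steps, with rate $\alpha$}\label{alg:one}
\end{algorithm}

\begin{lemma}\label{lem:drift-one}
Let $0<\alpha\le\Delta^2/4$ and $\Psi\tth=\|\w\tth-\wstar\|_2^2/(2\gamma^2)$. In every round of Algorithm~\ref{alg:one},
\[
\E_y[\Psi^{(t+1)}-\Psi\tth]\le-2\alpha(\E_y[L\tth]-\eta)+2\alpha^2 .
\]
\end{lemma}
\begin{proof}
Expanding the square gives
\begin{equation}\label{eq:expand}
\Psi^{(t+1)}-\Psi\tth=-\alpha\,\vec g\cdot(\w-\wstar)+\alpha^2\gamma^2\|\vec g\|_2^2/2 .
\end{equation}
For quiet rounds we use an inequality that is essentially due to \cite{DZ24,CKST24}.

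\begin{claim}\label{clm:quiet}
In a quiet round, $\E_y[\vec g]\cdot(\w-\wstar)\ge\Delta-\hat y\mu$.
\end{claim}
\begin{proof}
We have
\[
\E_y[\vec g]\cdot(\w-\wstar)=(\Delta-\hat y\mu)\cdot\frac{|\w\cdot\x|-\hat y\,\wstar\cdot\x}{\max(|\w\cdot\x|,\gamma)} .
\]
If $\hat y=y^*$, the first factor is nonpositive and the fraction is at most $1$. If $\hat y\ne y^*$, the first factor is positive and the numerator is at least $|\w\cdot\x|+\gamma$, so the fraction is at least $1$.
\end{proof}

In a quiet round $\|\vec g\|_2\le2/\gamma$, so the lemma follows from \eqref{eq:excess}, \eqref{eq:expand} and Claim~\ref{clm:quiet}. In an attacked round, Fact~\ref{fact:probe} gives
\begin{equation}\label{eq:attacked}
\E_y[\vec g]\cdot(\w-\wstar)=\frac{4\,(y^*\mu)(y^*\wstar\cdot\vv)}{\Delta\gamma}\ge4 .
\end{equation}
The last term of \eqref{eq:expand} is then at most $8\alpha^2/\Delta^2\le2\alpha$. So the potential drops by at least $2\alpha$ in expectation, which suffices by \eqref{eq:excess}.
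\end{proof}

Next we turn a bound of this kind into online and PAC guarantees. We allow rare failures, which will be needed in Section~\ref{sec:general}.

\begin{lemma}\label{lem:convert}
Let $0<c\le1\le C$ be constants and let $K\ge1/2$. Suppose that for every $0<\alpha\le c\Delta^2$ and every $T$ there is an online learner with the following property. There are adapted potentials $\Psi\tth\ge0$ with $\Psi^{(1)}\le K$, and events $G\tth\in\F\tth$ of probability at least $1-1/(4T^2)$, such that on $G\tth$,
\begin{equation}\label{eq:drift}
\E[\Psi^{(t+1)}-\Psi\tth\mid\F\tth]\le-2\alpha\big(\E[L\tth\mid\F\tth]-\eta\big)+C\alpha^2 .
\end{equation}
Then a suitable $\alpha$ gives $M(T)\le\eta T+O(\sqrt{KT}+K/\Delta^2)$. Moreover, with $m$ i.i.d.\ examples as in \eqref{eq:samples}, at most $m$ rounds of the learner and $\poly(d,m)$ further time yield $\w$ with $R_\U(h_{\w})\le\eta+\eps$, with probability at least $1-\delta$.
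\end{lemma}
\begin{proof}
Let $\theta\le T+1$ be a stopping time such that $G\tth$ holds for all $t<\theta$. Multiply \eqref{eq:drift} by $\1\{t<\theta\}$, take expectations and sum over $t$. Since $\Psi^{(\theta)}-\Psi^{(1)}\ge-K$, we get
\begin{equation}\label{eq:stopped}
\E\Big[\sum_{t<\theta}\big(\E[L\tth\mid\F\tth]-\eta-C\alpha/2\big)\Big]\le\frac K{2\alpha}.
\end{equation}
For the online bound, let $\theta$ be the first round in which $G\tth$ fails, or $T+1$ if there is none. Then $\pr[\theta\le T]\le1/(4T)$, so
$M(T)\le\eta T+C\alpha T/2+K/(2\alpha)+1/4$.
Take $\alpha=\min(c\Delta^2,\sqrt{K/T})$.

For the PAC bound, feed the learner a fresh example in each round. The oracle never sees the label, so this is an instance of Definition~\ref{def:online}. Let $\bar R(\w)\ge R_\U(h_{\w})$ be the expectation of $L$ for the vector $\w$ on a fresh example. Then $\E[L\tth\mid\F\tth]=\bar R(\w\tth)$. Take
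\[
\alpha=\min\big(c\Delta^2,\eps/(2C)\big),\qquad T=\lceil8K/(\alpha\eps)\rceil .
\]
Let $\theta$ be the first round in which $G\tth$ fails or $\bar R(\w\tth)\le\eta+\eps/2$, or $T+1$ if there is none. Each summand in \eqref{eq:stopped} is at least $\eps/4$, so $\E[\theta-1]\le2K/(\alpha\eps)\le T/4$. Hence $\pr[\theta=T+1]\le1/4$. Also, some $G\tth$ fails with probability at most $1/4$. So with probability at least $1/2$, some iterate has $\bar R\le\eta+\eps/2$.

Repeat this independently $\lceil\log_2(2/\delta)\rceil$ times, which produces $J=T\lceil\log_2(2/\delta)\rceil$ iterates. By Hoeffding's inequality, $O(\log(J/\delta)/\eps^2)$ further examples estimate $\bar R$ within $\eps/4$ at all iterates, with probability at least $1-\delta/2$. Output the iterate with the smallest estimate. Since $\ln(1/\Delta^2)\le\ln(1/\eps)+\eps/\Delta^2$, the total number of examples is as in \eqref{eq:samples}.
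\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We have $\Psi^{(1)}=1/(2\gamma^2)$. By Lemma~\ref{lem:drift-one} and the tower rule, \eqref{eq:drift} always holds, with $c=1/4$ and $C=2$. Now apply Lemma~\ref{lem:convert}.
\end{proof}

\begin{remark}[Targets That Are Not Robust Everywhere]
Keep the condition $\|\z\|_2\le 1$, but drop the assumptions that the target is robust and has a margin. Let $\nu(\x)=\sup_{\z\in\V(\x)}(1-y^*\wstar\cdot\z/\gamma)_+$ be its robust hinge loss on the clean label. The lower bounds in Claim~\ref{clm:quiet} and in \eqref{eq:attacked} decrease by at most $2\nu(\x)$ and $4\nu(\x)/\Delta$, respectively. So for i.i.d.\ examples \eqref{eq:drift} holds with $\eta+2\E[\nu]/\Delta$ in place of $\eta$, and the same algorithm reaches robust risk $\eta+2\E[\nu]/\Delta+\eps$.
\end{remark}

\section{Robust Learning with an Arbitrary Residual Margin}\label{sec:general}

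In Section~\ref{sec:margin}, an attacked round made progress because of the target's margin. When $\gamma$ is tiny we need another source of progress. We keep a log-concave distribution over weight vectors and announce an estimate of its mean. At a probe point on the boundary, the term $|\uu\cdot\vv|$ in the loss penalizes a typical $\uu$ in proportion to the spread of the distribution, however small $\gamma$ is. Implementing exponential weights by log-concave sampling goes back to \cite{KV02}, and related density updates were used for contextual search in \cite{PPS22}.

We use the following standard consequence of Borell's lemma.

\begin{fact}[\cite{Bor74}; see also \cite{LV07}]\label{fact:borell}
There is a universal constant $\lambda\ge1$ such that every real random variable $X$ with a log-concave density and $\E[X^2]=\sigma^2$ satisfies
\[
\E|X|\ge\sigma/\lambda,\qquad\E[X^4]\le\lambda\sigma^4,\qquad\E\big[X^2e^{|X|/(\lambda\sigma)}\big]\le\lambda\sigma^2 .
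\]
\end{fact}

Fix the constants $a=1/(24\lambda)$ and $c=a/(24\lambda^2)$.

\begin{algorithm}[h]
\centering
\fbox{\parbox{5.6in}{
\begin{enumerate}[itemsep=0pt]
\item Set $N=\lceil40\lambda d^2T^2/\alpha^2\rceil$.
\item For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Let $P\tth$ have density proportional to $\exp(-\alpha\sum_{j<t}\ell^{(j)}(\uu))$ on $B(\vec0,2)$.
\item Draw $\uu_1,\dots,\uu_N$ independently, each within total variation distance $1/(8NT^2)$ of $P\tth$. Announce $\w=\frac1N\sum_i\uu_i$.
\item Receive $\x$ and the oracle answer, form the probe point $\vv$, and receive $y$.
\item Set $\hat\sigma(\vv)=(\frac1N\sum_i(\uu_i\cdot\vv)^2)^{1/2}$ and $\tau=a\Delta\max(\hat\sigma(\vv),\gamma)$.
\item Set
\[
\ell\tth(\uu)=\begin{cases}
\big(\Delta|\uu\cdot\vv|-y\,\uu\cdot\vv\big)/|\w\cdot\vv|&\text{if }|\w\cdot\vv|\ge\tau,\\[2pt]
\big(\tfrac\Delta2|\uu\cdot\vv|-y\,\uu\cdot\vv\big)/\tau&\text{otherwise.}
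\end{cases}
\]
\end{enumerate}
\end{enumerate}}}
\caption{Robust Massart Learning by Exponential Weights, with rate $\alpha$}\label{alg:two}
\end{algorithm}

The losses in Algorithm~\ref{alg:two} are convex, so $P\tth$ is log-concave. Let $\vec m$ be its mean, and let $\sigma(\vv)^2=\E_{\uu\sim P\tth}[(\uu\cdot\vv)^2]$. We regard the samples $\uu_i$ as part of $\F\tth$. Let $G\tth$ be the event that
\begin{equation}\label{eq:accurate}
|(\w-\vec m)\cdot\vv|\le\alpha\,\sigma(\vv)\quad\text{and}\quad\sigma(\vv)/2\le\hat\sigma(\vv)\le2\sigma(\vv)\qquad\text{for all }\vv\in\R^d .
\end{equation}
The next claim is proved in Appendix~\ref{app:omitted}.

\begin{claim}\label{clm:sampling}
For $0<\alpha\le c\Delta^2$, we have $\pr[G\tth]\ge1-1/(4T^2)$, and each round takes time $\poly(d,T,1/\alpha,\log(2/\gamma))$.
\end{claim}

\begin{lemma}\label{lem:drift-two}
Let $Q$ be uniform on $B(\wstar,\gamma)$, and let $\Psi\tth=\mathrm{KL}(Q\,\|\,P\tth)$. If $0<\alpha\le c\Delta^2$, then on $G\tth$,
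\[
\E_y[\Psi^{(t+1)}-\Psi\tth]\le-2\alpha(\E_y[L\tth]-\eta)+12\lambda^3\alpha^2 .
\]
\end{lemma}
\begin{proof}
Write $P=P\tth$, $\ell=\ell\tth$ and $\sigma=\sigma(\vv)$. For $\uu\sim P$, the variable $X=\uu\cdot\vv$ has a log-concave density, since $\vv\ne\vec0$. Put
\[
\kappa=\frac{\sigma}{\max(|\w\cdot\vv|,\tau)} .
\]
By \eqref{eq:accurate}, $\kappa\le2/(a\Delta)$. Our choice of $c$ then gives
\begin{equation}\label{eq:small}
2\alpha+2\lambda\alpha\kappa\le6\lambda c\Delta/a=\Delta/(4\lambda).
\end{equation}
We first bound the change of the potential by the expected losses under $Q$ and $P$.

\begin{claim}\label{clm:kl}
For either label, $(\Psi^{(t+1)}-\Psi\tth)/\alpha\le\E_Q[\ell]-\big(\E_P[\ell]-2\lambda\alpha\kappa^2\big)$.
\end{claim}
\begin{proof}
By the update rule, $\Psi^{(t+1)}-\Psi\tth=\alpha\E_Q[\ell]+\ln\E_P[e^{-\alpha\ell}]$. We have $|\alpha\ell|\le2\alpha\kappa|X|/\sigma$, and $2\alpha\kappa\le1/\lambda$ by \eqref{eq:small}. Using $e^{-s}\le1-s+s^2e^{|s|}/2$ and Fact~\ref{fact:borell},
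\[
\E_P[e^{-\alpha\ell}]\le1-\alpha\E_P[\ell]+\frac{2\alpha^2\kappa^2}{\sigma^2}\E\big[X^2e^{|X|/(\lambda\sigma)}\big]\le1-\alpha\E_P[\ell]+2\lambda\alpha^2\kappa^2 .
\]
The claim follows from $\ln(1+s)\le s$.
\end{proof}

Next we show that all vectors near the target correlate with the label.

\begin{claim}\label{clm:target}
Every $\uu\in B(\wstar,\gamma)$ satisfies $\E_y[y\,\uu\cdot\vv]\ge\Delta|\uu\cdot\vv|$. Moreover, $\E_Q|\uu\cdot\vv|\ge\gamma$.
\end{claim}
\begin{proof}
By Fact~\ref{fact:probe}, $y^*\uu\cdot\vv\ge\gamma-\gamma\|\vv\|_2\ge0$, and $\vv$ does not depend on $y$. Hence $\E_y[y\,\uu\cdot\vv]=(y^*\mu)|\uu\cdot\vv|$ and $\E_Q|\uu\cdot\vv|=y^*\wstar\cdot\vv$.
\end{proof}

\emph{Case 1: $|\w\cdot\vv|\ge\tau$.} Since $\tau>0$, the round is quiet and $\vv=\x$. Claim~\ref{clm:target} gives $\E_y\E_Q[\ell]\le0$. By \eqref{eq:accurate}, $\E[X]/|\w\cdot\x|$ is within $\alpha\kappa$ of $\hat y$. Together with Fact~\ref{fact:borell}, this gives
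\[
\frac{\E|X|}{|\w\cdot\x|}\ge\max(1-\alpha\kappa,\ \kappa/\lambda)\ge1+(\kappa/\lambda-1)_+-\alpha\kappa .
\]
Therefore
\[
\E_P[\ell]-2\lambda\alpha\kappa^2\ge(\Delta-\hat yy)+\Delta(\kappa/\lambda-1)_+-(2\alpha+2\lambda\alpha\kappa)\kappa .
\]
If $\kappa\ge2\lambda$, the middle term is at least $\Delta\kappa/(2\lambda)$, which exceeds the subtracted term by \eqref{eq:small}. If $\kappa<2\lambda$, the subtracted term is at most $4\lambda\alpha+8\lambda^3\alpha\le12\lambda^3\alpha$. In both cases Claim~\ref{clm:kl} yields
\[
\E_y[\Psi^{(t+1)}-\Psi\tth]\le-\alpha(\Delta-\hat y\mu)+12\lambda^3\alpha^2,
\]
and \eqref{eq:excess} gives the lemma.

\emph{Case 2: $|\w\cdot\vv|<\tau$.} This case contains all attacked rounds. The loss now has $\Delta/2$ in place of $\Delta$, so Claim~\ref{clm:target} gives $\E_y\E_Q[\ell]\le-\Delta\gamma/(2\tau)$. By \eqref{eq:accurate}, $|\E[X]|/\tau\le1+\alpha\kappa$. Using Fact~\ref{fact:borell} and then \eqref{eq:small},
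\[
\E_P[\ell]-2\lambda\alpha\kappa^2\ge\frac{\Delta\kappa}{2\lambda}-1-(\alpha+2\lambda\alpha\kappa)\kappa\ge\frac{\Delta\sigma}{4\lambda\tau}-1 .
\]
Since $\sigma\ge\hat\sigma(\vv)/2$, Claim~\ref{clm:kl} yields
\[
\frac{\E_y[\Psi^{(t+1)}-\Psi\tth]}{\alpha}\le1-\frac\Delta\tau\Big(\frac\sigma{4\lambda}+\frac\gamma2\Big)\le1-\frac{\Delta\max(\hat\sigma(\vv),\gamma)}{8\lambda\tau}=1-\frac1{8\lambda a}=-2 .
\]
By \eqref{eq:excess}, this suffices whether the round is quiet or attacked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The potential is nonnegative, and $\Psi^{(1)}=d\ln(2/\gamma)$ because $B(\wstar,\gamma)\subseteq B(\vec0,2)$. Claim~\ref{clm:sampling} and Lemma~\ref{lem:drift-two} verify the hypotheses of Lemma~\ref{lem:convert} with $C=12\lambda^3$. The values of $\alpha$ chosen there satisfy $1/\alpha\le\poly(T,1/\Delta)$, so Claim~\ref{clm:sampling} also gives the running time.
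\end{proof}

\section{The Computational Cost of Robustness}\label{sec:lower}

We prove Theorem~\ref{thm:lower} under the polynomial hardness of decisional LWE \cite{Reg09}. Elements of $\Z_q$ are identified with $0,\dots,q-1$.

\begin{assumption}[LWE]\label{ass:lwe}
There are an efficiently computable modulus $q=q(n)$, with $8(n+2)\le q\le\poly(n)$, and an efficiently samplable distribution $\chi$ on the integers in $[-q/8,q/8]$, with the following property. For a uniform secret $\vec s\in\Z_q^n$, no polynomial-time algorithm distinguishes, with constant advantage, independent samples $(\vec a,\ \vec a\cdot\vec s+e\bmod q)$ from uniform samples of $\Z_q^n\times\Z_q$. Here $\vec a$ is uniform and $e\sim\chi$.
\end{assumption}

With the usual parameters of \cite{Reg09}, truncating the Gaussian error at $q/8$ changes it negligibly, so this is the standard assumption.

Distributions with hidden periodic gaps have been used before to prove hardness of robust or noisy learning \cite{BLPR19,BRST21,DKMR22}. We use such a distribution as a rare \emph{bridge} between easy positive and easy negative examples. An accurate classifier must change sign somewhere along the bridge, and a robust one must do so inside a hidden gap. The labels on the bridge would reveal a gap, but they are too few and too noisy to be told apart from coin flips.

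\paragraph{The Construction}
Let $k=k(n)\le\poly(n)$, and set
\[
d=k(n+2),\qquad H=2nq^2,\qquad r=\frac1{4H},\qquad\rho=160H\eps .
\]
We assume $\eps\le\min(\Delta/160,\,1/(320H))$, so that $\rho\le1/2$. Let $\U(\x)=\V(\x)$ be the closed $\ell_p$ ball of radius $r$ around $\x$, where either $p=1$, or $k=1$ and $p$ is arbitrary.

Split the coordinates into $k$ blocks of size $n+2$. For $\vec a\in\Z_q^n$ and an integer $j\in[-H,H]$, let $\x_i(\vec a,j)$ equal $r\,(q\vec a,\,j,\,q)$ on block $i$ and zero elsewhere. Given secrets $\vec s_1,\dots,\vec s_k\in\Z_q^n$, let $\uu^*$ equal $(-\vec s_i/q,\,1,\,-1/2)$ on block $i$, and let $\wstar=\uu^*/\|\uu^*\|_2$. With inner products taken over the reals,
\[
\uu^*\cdot\x_i(\vec a,j)=r\,(j-\vec a\cdot\vec s_i-q/2).
\]
To draw an example, choose $i\in[k]$ uniformly and output $\x_i(\vec a,j)$, where:
\begin{itemize}[itemsep=0pt]
\item with probability $1-\rho$ (an \emph{anchor}), $\vec a$ is uniform and $j$ is uniform in $\{-H,H\}$;
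\item with probability $\rho$ (a \emph{bridge point}), $(\vec a,b)$ is an LWE sample with secret $\vec s_i$, and $j$ is uniform among the elements of $I=\{-H,\dots,H-1\}$ congruent to $b$ modulo $q$.
\end{itemize}
The label is $h_{\wstar}(\x)$, flipped with probability exactly $\eta$.

\begin{claim}\label{clm:instance}
The target has residual margin $\gamma=1/(32nq\sqrt d)$. The clean label of an anchor is $\sign(j)$.
\end{claim}
\begin{proof}
We have $0\le\vec a\cdot\vec s_i\le nq^2=H/2$. So for an anchor, $j-\vec a\cdot\vec s_i-q/2$ has the sign of $j$ and absolute value at least $q/2$. For a bridge point, $j-\vec a\cdot\vec s_i$ is within $q/8$ of a multiple of $q$. In both cases $|\uu^*\cdot\x|\ge3rq/8$.

Every $\z\in\U(\x)$ has $\|\z-\x\|_1\le(n+2)r\le rq/8$. Since $\|\uu^*\|_\infty\le1$, we get $h_{\wstar}(\x)\,\uu^*\cdot\z\ge rq/4$. Dividing by $\|\uu^*\|_2\le\sqrt d$ gives the margin. Finally, $\|\x\|_2\le2Hr=1/2$ and $rq/8\le1/2$, so $\|\z\|_2\le1$.
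\end{proof}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:lwe}, no $\poly(n)$-time learner with free unlabeled examples and $m\le k/(8000H\eps\Delta^2)$ labeled examples outputs, for all large $n$ and all secrets, a circuit $h$ with $R_\U(h)\le\eta+\eps$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Fix a hypothesis $h$. Let $A_i$ be its error against the clean label on a random anchor of block $i$. Call $(\vec a,j)$ a \emph{crossing} of block $i$ if $h(\x_i(\vec a,j))\ne h(\x_i(\vec a,j+1))$. Let $B_i$ be the probability that a random bridge point of block $i$ is a crossing. Let $B_i^0$ be the same probability for a uniform pair in $\Z_q^n\times I$.

\begin{claim}\label{clm:null}
If $A_i\le1/4$, then $B_i^0\ge1/(4H)$.
\end{claim}
\begin{proof}
For at least a $1-2A_i\ge1/2$ fraction of the vectors $\vec a$, both anchors are classified correctly. For each such $\vec a$, one of the $2H$ values $j\in I$ is a crossing.
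\end{proof}

\begin{claim}\label{clm:planted}
If $R_\U(h)\le\eta+\eps$, then at least a $9/10$ fraction of the blocks have $A_i\le1/8$ and $B_i\le1/(8H)$.
\end{claim}
\begin{proof}
Consider the conditional robust risk at $\x$, minus $\eta$. It is $0$ if $h$ is constant and correct on $\U(\x)$, and $\Delta$ if $h$ is constant and incorrect. If $h$ is not constant, it is $1-\eta\ge\max(\Delta,1/2)$. The last case occurs at every crossing, because $\x_i(\vec a,j+1)\in\U(\x_i(\vec a,j))$. Hence
\[
\frac1k\sum_{i=1}^k\Big(\frac\Delta2A_i+\frac\rho2B_i\Big)\le\eps .
\]
By Markov's inequality, at least $9/10$ of the summands are at most $10\eps$. For those blocks, $A_i\le20\eps/\Delta\le1/8$ and $B_i\le20\eps/\rho=1/(8H)$.
\end{proof}

Suppose that a learner as in the statement exists. Given a source of pairs $(\vec a,b)$, which are either LWE samples or uniform, we proceed as follows.
\begin{enumerate}[itemsep=0pt]
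\item Choose $i\in[k]$ uniformly, and choose uniform secrets for all other blocks.
\item Run the learner on the construction, using the source for the bridge points of block $i$. Label these points by fair coins. All other labels can be generated exactly, by Claim~\ref{clm:instance}.
\item Given the output $h$, estimate $A_i$. Also estimate the probability of a crossing for a bridge point of block $i$ built from a fresh source sample. Accept if the estimates are at most $3/16$ and $3/(16H)$, respectively.
\end{enumerate}
With $nH^2$ samples each, both estimates are within $1/(20H)$ of their means with probability $1-o(1)$. The procedure runs in polynomial time.

Suppose the source is uniform. Since $q$ divides $|I|$, the pair $(\vec a,j)$ is uniform in $\Z_q^n\times I$. By Claim~\ref{clm:null}, we accept with probability $o(1)$, whatever $h$ is.

Suppose the source is LWE, and call its secret $\vec s_i$. Consider first the ideal experiment in which the bridge points of block $i$ receive their true noisy labels. There, $i$ is independent of the secrets and of $h$. By Claim~\ref{clm:planted}, the event $\{A_i\le1/8,\ B_i\le1/(8H)\}$ has probability at least $\frac23\cdot\frac9{10}=\frac35$.

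Now condition on $i$ and on the secrets. The two experiments differ only in the labels of bridge points of block $i$, and each labeled example is such a point with probability $\rho/k$. The KL divergence of a sign with mean $\pm\Delta$ from a fair sign is at most $\Delta^2$. So the KL divergence between the learner's inputs in the two experiments is at most $m\rho\Delta^2/k\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Thus we accept with probability at least $1/2-o(1)$, contradicting Assumption~\ref{ass:lwe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $W=8000H(n+2)$, which is bounded by a fixed polynomial in $n$. The sample bound of Lemma~\ref{lem:lower} equals $d/(W\eps\Delta^2)$, and the lemma applies whenever $\eps\le\min(\Delta/160,1/W)$. By Claim~\ref{clm:instance}, $\gamma\ge1/(W\sqrt d)$. For (a), take $p=1$ and let $k$ be a large enough power of $n$ that $W\le d^\xi$. For (b), take $k=1$ and choose $A$ so that $W\sqrt d\le d^A$.
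\end{proof}

\section{Conclusions and Open Problems}
We showed that halfspaces can be learned to robust risk $\eta+\eps$ under Massart noise in polynomial time, for every family of perturbation sets that admits an efficient attack. For $\eps\le\Delta^2$, the sample complexity matches the best known bound for non-robust learning with a margin. For larger $\eps$ there is an additional term, which is necessary under LWE.

Two questions remain. Our lower bound has a nearly tight dependence on $d$ and $\gamma$ only for $\ell_1$ balls, and we do not know the right dependence for $\ell_2$ or $\ell_\infty$ balls. Also, our learners need an attack that does not depend on the noisy label. We do not know whether efficient learning is possible when the learner sees only examples that were perturbed after the attacker saw their labels.

\appendix
\section*{Appendix}
\section{Omitted Proofs from Sections~\ref{sec:intro} and~\ref{sec:general}}\label{app:omitted}

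\subsection{Proof of Claim~\ref{clm:sampling}}

\begin{fact}[\cite{LV06,LV07}]\label{fact:sample}
Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $F$ on $B(\vec0,2)\subset\R^d$, one can sample within total variation distance $\beta$ of the density proportional to $e^{-F}$ in time $\poly(d,\log(2+\Lambda),1/\beta)$.
\end{fact}

\begin{proof}[Proof of Claim~\ref{clm:sampling}]
Each loss is convex, and it is $2/(a\Delta\gamma)$-Lipschitz because $\tau\ge a\Delta\gamma$. So Fact~\ref{fact:sample} applies with $\Lambda=2\alpha T/(a\Delta\gamma)=O(T/\gamma)$. This gives the running time.

For the probability bound, condition on $P\tth$ and suppose first that the samples are exact. Let $\mathbf M=\E_{P\tth}[\uu\uu^\top]$, which is positive definite, and let $\widehat{\mathbf M}=\frac1N\sum_i\uu_i\uu_i^\top$. The vector $\vec Z=\mathbf M^{-1/2}\uu$ has log-concave coordinates with second moment $1$. Hence $\E\|\vec Z\|_2^2=d$, and $\E\|\vec Z\|_2^4\le d\sum_j\E[Z_j^4]\le\lambda d^2$ by Fact~\ref{fact:borell}. By independence,
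\[
\E\big\|\mathbf M^{-1/2}(\w-\vec m)\big\|_2^2\le\frac dN,\qquad
\E\big\|\mathbf M^{-1/2}\widehat{\mathbf M}\mathbf M^{-1/2}-\mathbf I\big\|_F^2\le\frac{\lambda d^2}N .
\]
Since $\sigma(\vv)=\|\mathbf M^{1/2}\vv\|_2$, condition \eqref{eq:accurate} holds if the first norm is at most $\alpha$ and the second is at most $1/2$. By Markov's inequality, this fails with probability at most $d/(N\alpha^2)+4\lambda d^2/N\le1/(8T^2)$. Using approximate samples adds at most $1/(8T^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:apps}}

We use two known results. The first is the reduction from weak optimization to weak validity.

\begin{fact}[{\cite[Chapter 4]{GLS88}}]\label{fact:gls}
Let $S$ be a convex body with $B(\x,r_0)\subseteq S\subseteq B(\vec0,2)$, where $\x$ and $r_0$ are known. Suppose its support function can be approximated to any precision in time polynomial in the number of bits. Given a unit vector $\vec c$ and $\beta<r_0$, one can find in time $\poly(d,\log(1/\beta))$ a point $\z$ within distance $\beta$ of $S$ such that $\vec c\cdot\z\ge\vec c\cdot\z'-\beta$ whenever $B(\z',\beta)\subseteq S$.
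\end{fact}

\begin{fact}[\cite{ADV19}]\label{fact:adv}
Given a degree-$2$ polynomial threshold function on $\R^d$, a point $\x$ and a radius $r$, an algorithm running in time $\poly(d,\log(1/\beta))$ does one of the following with probability at least $1-\beta$. It finds a point with a different prediction within $\ell_\infty$ distance $Cr\sqrt{\log d}$ of $\x$, or it correctly certifies that there is none within distance $r$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
In each case we supply an attack oracle and a residual margin, and apply Theorem~\ref{thm:general}.

(a) Let $\V(\x)=\mathrm{conv}\,\U(\x)+B(\vec0,\gamma/2)$. After scaling all points by $2/3$, the residual margin on $\V$ is $\gamma/3$. On input $(\w,\x)$, return $\bot$ if $\w=\vec0$ or if $\hat y\,\w\cdot\z>0$ on all of $\U(\x)$. Otherwise, the vector $\vec c=-\hat y\w/\|\w\|_2$ has $\sup_{\z\in\U(\x)}\vec c\cdot\z\ge0$. Let $S$ be the closure of $\mathrm{conv}\,\U(\x)+B(\vec0,\gamma/4)$. Binary search over $w_0$ approximates the support function of $\U(\x)$, and hence that of $S$. Fact~\ref{fact:gls} with $\beta=\gamma/16$ gives $\z\in\V(\x)$ with $\vec c\cdot\z\ge3\gamma/16-\gamma/16>0$. So $h_{\w}(\z)\ne\hat y$, and we return $\z$.

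(b) Consider the constraints $h_{\wstar}(\x)\,\uu\cdot(2^b\z)\ge1$, over the grid points $\z$ that generate the sets $\U(\x)$. There are finitely many distinct constraints, their coefficients are integers of absolute value at most $2^b$, and a large multiple of $\wstar$ satisfies them. By Cramer's rule there is a solution with $\|\uu\|_\infty\le d!\,2^{bd}$. The vector $\uu/\|\uu\|_2$ gives the same clean labels as $\wstar$, and it has residual margin $2^{-O(d(b+\log d))}$.

(c) The attack oracle minimizes a linear function over an $\ell_p$ ball, which has a closed form. Let $p'$ be the dual exponent. Robustness at radius $r$ gives $y^*\wstar\cdot\x\ge r\|\wstar\|_{p'}$. Hence $y^*\wstar\cdot\z\ge\zeta r\|\wstar\|_{p'}\ge\zeta r/\sqrt d$ on $\U(\x)$. All perturbed points have Euclidean norm at most $2\sqrt d$, so after rescaling the residual margin is at least $\zeta r/(2d)$.

(d) Map each point to its vector of monomials of degree at most $2$, which has dimension $O(d^2)$. Let $\U$ and $\V$ be the images of the two $\ell_\infty$ balls. Fact~\ref{fact:adv} implements the attack oracle. Take $\beta$ to be $\delta$ divided by the number of calls. The execution then agrees with one that uses an error-free oracle, except with probability $\delta$.
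\end{proof}

\end{document}
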